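# Online Advertisement Allocation With Many Ads: Tight Gaps Under Logit Choice and a Threshold at Four Latent Classes

Claude

*Autonomous unpublished manuscript*

Li, Rong, Zhang, and Zheng (2023) allocate ads by first optimizing click-through targets and then pursuing them with a debt-weighted offer-set (DWO) policy. Its per-customer gap to the first-stage bound is $O(T^{-1/2})$ over $T$ customers. We determine how the worst-case gap depends on the numbers of ads $n$, slots $K$, and customer types $m$, for objectives that are Lipschitz in $\ell_1$ and customers who click at most once. For $T$ at least a constant multiple of $mn$, the worst-case gap of DWO is $\Theta(\sqrt{mn/T})$, already with two slots and equally attractive ads under multinomial logit (MNL) choice. In the same range, the best possible gap under MNL and generalized attraction choice is $\Theta(\sqrt{mK/T}+mn/T)$, and a new policy attains it. The second term comes from rounding. It disappears for pure revenue maximization with integer click budgets, where our guarantee does not depend on the number of ads or the size of their budgets. For mixtures of $R$ logit classes with bounded attractions and two slots, the worst-case coefficient of $\sqrt{m/T}$ as $T\to\infty$ is $n^{\max\{0,\,1/2-2/R\}}$, up to logarithmic factors. Polynomial dependence on the catalog therefore begins at five classes.

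*Key words:* Online Advertising Platform, Assortment Optimization, Minimax Lower Bounds, Max-Weight Policy, Mixed Logit

## 1. Introduction

An e-commerce platform may run thousands of campaigns while each page has room for only a few ads. Its traffic is large, but the share that goes to any one campaign is small. A guarantee that fixes the number of campaigns and sends traffic to infinity says little about such a platform unless its constant grows slowly with the catalog.

Li et al. (2023) propose a two-stage target-debt framework for allocating ads under customer choice, budgets, and fairness concerns. A convex program sets a click-through target for each pair of an ad and a customer type. The DWO policy then shows each customer the offer-set that maximizes expected clicks, weighted by how far each ad lags its target. For unit click values, the gap they prove is of order $mn/\sqrt T$. They leave a deeper analysis of the policy to future work.

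Some growth in $n$ looks inevitable. If each of the $mn$ click counts fluctuates by its square root, the total deviation is of order $\sqrt{mnT}$. However, the platform can give the impressions of lucky ads to unlucky ones. How much this helps depends on the choice model, because an ad's clicks depend on the ads shown next to it. This leads to our question:

> *How closely can a platform meet the click-through targets of a large catalog, and does the DWO policy come close to that limit?*

### 1.1. Main Contributions

Table 1 summarizes the answers for two slots.

| Choice model | Best policy | DWO |
|---|---|---|
| MNL or generalized attraction | $\sqrt{m/T}+mn/T$ | $\sqrt{mn/T}$ |
| $R$ logit classes, attractions in $[1/4,4]$, $T\to\infty$ | $n^{\max\{0,1/2-2/R\}}\sqrt{m/T}$, up to $(\log n)^{3/2}$ | $\sqrt{mn/T}$ |
| Any model with at most one click per customer | $\sqrt{mn/T}$ | $\sqrt{mn/T}$ |

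**Table 1** Order of the Worst-Case Gap to the First-Stage Bound ($K=2$, 1-Lipschitz Objectives, $T/(mn)$ Above an Absolute Constant; Constants in the Second Row Depend on $R$)

**A tight bound for DWO.** We construct an MNL instance with two slots and Gini fairness on which DWO loses $\Omega(\sqrt{mn/T})$ while the optimal policy loses $O(\sqrt{m/T})$ (Theorem 1). Up to a constant factor, no single-click choice model is worse for DWO.

**A minimax optimal policy under logit choice.** We split the ads into at most $2K$ pools and run a priority rule in each pool on a simulated clock. Under MNL or generalized attraction choice, the expected total deviation from target after any $t$ customers is at most $24\sqrt{mKt}$ plus a rounding term (Theorem 2). Both terms are necessary (Theorem 3). For revenue maximization with integer click budgets, the total loss is at most $26\,r_{\max}\sqrt{mKT}$, even if every ad can afford only one click (Corollary 1).

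**A threshold at four latent classes.** Suppose each observed type hides $R$ logit classes with bounded attractions, as it may when the platform does not use a protected attribute. The dependence on $n$ in the leading term is at most polylogarithmic for $R\le4$. For $R\ge5$, every policy can be forced to lose a factor $n^{1/2-2/R}$, and this exponent is attained (Theorem 4).

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4, 5, and 6 present the three contributions, and Section 7 concludes. The proofs are in the Appendix.

## 2. Literature Review

Our results draw on three streams of research: (a) debt-weighted and max-weight policies, (b) dynamic assortment optimization with inventories, and (c) empirical optimal transport.

Debt-weighted rules derive from Blackwell (1956). They are used for resource pooling by Zhong et al. (2017) and Jiang et al. (2023), and for ad allocation by Li et al. (2023). Their queueing counterpart is max-weight (Stolyar 2004). The closest work to Theorem 1 is Liu et al. (2025). They prove finite-time minimax bounds on total queue length over general scheduling sets, and show that max-weight can be suboptimal by a factor depending on the capacity of an asymmetric set. We consider the scheduling sets generated by a choice model. Logit structure removes the dimension from the leading term of the minimax rate, and we show that max-weight fails to benefit from this. Our own policy combines the $c\mu$ priority rule (Buyukkoc et al. 1985), systematic sampling (Madow 1949), and the sales-based formulation of Gallego et al. (2015).

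In dynamic assortment optimization, Liu and van Ryzin (2008) and Jasin and Kumar (2012) scale demand and capacity with the products fixed. Guarantees that are uniform in the number of products typically depend on the smallest inventory (Ma et al. 2021, Feng et al. 2025). With unit inventories, sampling from the fluid solution guarantees a $1-1/e$ fraction of its value (Ma et al. 2021, Sun et al. 2024). A recent preprint (arXiv:2612.29836) obtains constant regret under MNL against the optimal online policy, whereas we study the distance to the fluid bound as the catalog grows.

The closest result in spirit to Corollary 1 is that of Zhang et al. (2025). They obtain an MNL gap that does not depend on the number of products, for a seller who chooses the stock and displays everything available. In our problem the budgets are given, the display has $K$ slots, there are several types, and an arbitrary feasible target must be tracked. Asymptotic optimality with many small items is also known in stochastic knapsack and scheduling problems without customer choice (Balseiro and Brown 2019).

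Finally, empirical optimal transport with smooth costs converges at rate $n^{-2/d}$ in dimension $d\ge5$ (Chizat et al. 2020, Manole and Niles-Weed 2021). Those proofs bound the entropy of semiconcave dual potentials using Bronshtein (1976). We borrow this idea for Theorem 4(a). Here the potentials are shadow prices of ads, and the dimension is the number of latent classes. To our knowledge, neither this connection nor the rates in Theorems 1–3 have appeared before.

## 3. Model

### 3.1. Model Setup

**Customers and offer-sets.** We use the model of Li et al. (2023). There are $n$ ads and $T$ customers. Types are i.i.d., and type $j\in\{1,\dots,m\}$ has probability $p^j>0$. After observing the type, a possibly randomized and history-dependent policy shows a set $S$ with $|S|\le K$. The customer clicks ad $i\in S$ with probability $\phi_i^j(S)$, and clicks at most one ad.

Let $Y_i^j(t)$ count the clicks on ad $i$ by type $j$ among the first $t$ customers. The budget constraints are $b_i\sum_jY_i^j(T)\le B_i$ almost surely, where $b_i,B_i>0$.

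**Choice models.** We omit the type index when it is fixed. The *generalized attraction model* (GAM) has attractions $v_i>0$ and shadow attractions $\omega_i\in[0,v_i]$. With $v_0=1+\sum_i\omega_i$ and $\kappa_i=1-\omega_i/v_i\in[0,1]$, it is given by
$$\phi_i(S)=\frac{v_i}{D(S)}\quad(i\in S),\qquad D(S)=v_0+\sum_{k\in S}\kappa_kv_k .$$
MNL is the case $\omega=0$. An *$R$-class mixture* has class probabilities $w_1,\dots,w_R$ and
$$\phi_i(S)=\sum_{l=1}^Rw_l\frac{v_{il}}{1+\sum_{k\in S}v_{kl}}\quad(i\in S).$$

**Objective.** A policy $\pi$ earns $\mathcal V(\pi)=\mathbb E\,\mathcal V_{\mathsf{CT}}(Y(T)/T)$, where $\mathcal V_{\mathsf{CT}}(y)=\sum_{i,j}r_i^jy_i^j+\lambda F(y)$. Here $r\ge0$, $\lambda\ge0$, and $F$ is a concave fairness metric. We assume that $\mathcal V_{\mathsf{CT}}$ is $L$-Lipschitz in the $\ell_1$ norm. If $\lambda=0$, we may take $L=r_{\max}:=\max r_i^j$.

### 3.2. Targets, Debts, and Gaps

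A target $\alpha\in\mathbb R_+^{nm}$ is *single-period feasible* if each $\alpha^j/p^j$ is dominated by a convex combination of the vectors $\phi^j(S)$, $|S|\le K$. It is *feasible* if $T\alpha$ also satisfies the budgets and any click-through requirements (lower bounds on sums of click counts).

The first stage maximizes $\mathcal V_{\mathsf{CT}}$ over feasible targets, which we assume exist. Its solution is $\alpha^*$, and its value $\mathcal V^*_{\mathsf{CT}}$ equals the fluid bound and is at least the optimal value $\mathcal V^*$ (Li et al. 2023, Theorem 3 and Lemma 2). Define
$$\mathsf{Gap}(\pi)=\mathcal V^*_{\mathsf{CT}}-\mathcal V(\pi),\qquad d(t)=t\alpha-Y(t),\qquad \mathsf{SF}(\pi)=\mathbb E\|d(T)^+\|_1 .$$
We call $d(t)$ the *debt* and $\mathsf{SF}$ the *shortfall*. For $\alpha=\alpha^*$,
$$\mathsf{Gap}(\pi)\le L\,\mathbb E\|d(T)\|_1/T. \tag{1}$$

Conversely, a lower bound on the shortfall is a lower bound on the gap. Take slack budgets and the concave, 1-Lipschitz objective $-\|(\alpha-y)^+\|_1$, which has the form of the soft-constraint penalty of Li et al. (2023). Then $\mathsf{Gap}=\mathsf{SF}/T$.

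Our policies respect budgets surely. Like DWO, they meet click-through requirements only up to the shortfall. None of our lower-bound instances has such requirements.

## 4. The Worst-Case Gap of the Debt-Weighted Policy

DWO shows customer $t$, of type $j$, a set of smallest cardinality that maximizes $\sum_{i\in S}d_i^j(t-1)^+\phi_i^j(S)$, excluding ads whose budgets are exhausted. We first record what the drift argument of Li et al. (2023) gives when each customer clicks at most once.

**Proposition 1.** *Let $\alpha$ be single-period feasible, with $T\alpha$ integral and within budget. Under DWO, $\mathbb E\|d(T)\|_1\le\sqrt{2mnT}$.*

Running DWO on $\lfloor T\alpha^*\rfloor/T$ therefore gives a gap of at most $L(\sqrt{2mn/T}+mn/T)$. This order is attained with MNL choice, two slots, and Gini fairness, which is the setting of the experiments in Li et al. (2023).

**Theorem 1.** *Let $n\ge2$, $K=2$, and let $T$ be a multiple of $3m(n-1)$. Consider MNL choice with $p^j=1/m$ and $v_i^j=r_i^j=b_i=1$. Let*
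$$B_1=\frac T3,\qquad B_i=\frac{T}{3(n-1)}\ \ (i\ge2),\qquad F(y)=-\frac1m\sum_i\sum_{j,j'}|y_i^j-y_i^{j'}|,$$
*and $\lambda\in(0,1]$. Then $\alpha^*$ is unique, and DWO run on $\alpha^*$ satisfies*
$$\mathsf{Gap}(\mathsf{DWO})\ge\frac1{24}\sqrt{\frac{mn}T}-\frac{mn}T,\qquad\text{whereas}\qquad \mathcal V^*_{\mathsf{CT}}-\mathcal V^*\le102\sqrt{\frac mT}.$$

For large $n$ and $T\ge48^2mn$, DWO thus loses $\Omega(\sqrt{mn/T})$ against the optimal policy itself. When $m=1$, the fairness term vanishes and the instance is a pure revenue problem.

The mechanism is easiest to see for $m=1$. Ad 1 needs a slot in every period, and the other ads share the second slot. Suppose their debts are near $h$. The debt of ad 1 moves like a random walk, and whenever it reaches $2h$, DWO leaves the second slot empty to reduce cannibalization. This wastes clicks at a rate of about $1/h$. The waste is spread over $n-1$ ads, so $h$ grows only to about $\sqrt{T/n}$, and the total debt reaches about $\sqrt{nT}$.

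## 5. A Minimax Optimal Policy Under Logit Choice

### 5.1. Pooled Debt-Priority Policy

The policy treats each type separately. For a type with probability $p$, define
$$\alpha_0=\frac{p-\sum_i\kappa_i\alpha_i}{v_0}.$$
Under GAM, single-period feasibility is equivalent to the following linear constraints (Li et al. 2023, Proposition 5):
$$\frac{\alpha_i}{v_i}\le\alpha_0\ \text{ for all }i,\qquad\sum_i\frac{\alpha_i}{v_i}\le K\alpha_0. \tag{2}$$
These force $\alpha_0>0$. Put $\rho_i=\alpha_i/\alpha_0$ and $x_i=\rho_i/v_i$. Then $x_i\le1$ and $\sum_ix_i\le K$, so $x_i$ can be read as the share of a slot that ad $i$ needs.

---

**Algorithm 1** Pooled Debt-Priority (PDP) Policy, for One Customer Type

**Initialize:**

1. Put each ad with $\alpha_i>0$ in its own pool. The share of pool $g$ is $X_g=\sum_{i\in g}x_i$. While two pools have total share at most 1, merge them.
2. Lay half-open intervals of lengths $X_g$ consecutively in $[0,K)$. A number $u\in[0,1)$ *selects* the pools whose intervals meet $u+\mathbb Z$.
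3. Set a virtual clock to $s=0$.

**Priority rule:** At virtual time $s$, ad $i$ is *owed* if its click count from this type is below $\rho_i\min\{s,\alpha_0T\}$. The *leader* of a pool is its owed ad with the largest $v_i$, if there is one, with ties broken by index. Let $S(s,u)$ be the set of leaders of the pools selected by $u$.

**For each customer of this type:**

1. Holding the counts fixed, sample the earliest point $(s',u)$ of a Poisson process on $(s,\infty)\times[0,1)$ with intensity $D(S(s',u))$.
2. Show $S(s',u)$, record any click, and set $s\leftarrow s'$.

---

At most $K$ pools are selected, and a uniform $u$ selects pool $g$ with probability $X_g$. Any two final pools have total share above 1, so there are at most $2K$ of them. While the counts are fixed, leaders change at most $n$ times. The intensity is therefore piecewise constant with $O(nK)$ pieces and is easy to sample.

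The intensity $D(S)$ cancels the denominator of the choice probabilities. In virtual time, the leader $i$ of pool $g$ is clicked at rate $X_gv_i$, whatever the other pools do. Each pool thus behaves as a single-server priority queue.

### 5.2. Performance Analysis

Let $\delta_t=\sum_{i,j}(\lceil t\alpha_i^j\rceil-t\alpha_i^j)$. This is at most $mn$, and it is zero when $t\alpha$ is integral.

**Theorem 2.** *Under GAM with arbitrary parameters, for every single-period feasible $\alpha$, PDP satisfies $Y(T)\le\lceil T\alpha\rceil$ surely, and*
$$\mathbb E\|d(t)\|_1\le24\sqrt{mKt}+4\delta_t\qquad\text{for every }t\le T.$$

The bound holds throughout the horizon, so it also controls how evenly budgets are spent.

**Corollary 1.** *Under GAM, run PDP on $\lfloor T\alpha^*\rfloor/T$. It respects all budgets, and:*

*(a) $\mathsf{Gap}(\mathsf{PDP})\le L\big(24\sqrt{mK/T}+mn/T\big)$.*

*(b) Suppose $\lambda=0$, there are no click-through requirements, and every $B_i/b_i$ is an integer. If $\alpha^*$ is chosen as a vertex of the first-stage linear program, then $\mathsf{Gap}(\mathsf{PDP})\le26\,r_{\max}\sqrt{mK/T}$.*

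Part (b) is the classical dynamic assortment problem with inventories $B_i/b_i$ and stationary arrivals. The per-customer gap vanishes whenever $r_{\max}$ is bounded and $mK=o(T)$. No inventory needs to be large, and $n$ may exceed $T$.

### 5.3. A Matching Lower Bound

**Theorem 3.** *There are absolute constants $c,C_0>0$ such that the following hold for all $m$ and $K\le n$.*

*(a) If $T\ge C_0mK$, there are an MNL model with all attractions equal to $1/K$ and a single-period feasible target for which every policy has $\mathsf{SF}\ge c\sqrt{mKT}$.*

*(b) If $T\ge C_0mn$, the supremum of $\inf_\pi\mathsf{Gap}(\pi)$ over MNL instances with $L=1$ and no click-through requirements is $\Theta(\sqrt{mK/T}+mn/T)$. The same holds for GAM.*

## 6. Latent Customer Classes

Under a mixture, two ads can complement each other by appealing to different classes. If an efficient plan must show them together, an imbalance between their clicks is costly to correct. The next lemma quantifies this.

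**Lemma 1.** *Let $K=2$ and $p^j=1/m$, and let all types share one choice model. Suppose the ads are partitioned into designated pairs, and that when a designated pair is shown, each of its ads has click probability in $[1/4,1/2]$. Suppose also that, for some $\theta\in[1/2,2]^n$, $g>0$, and $\Delta\in(0,1]$,*
$$\theta\cdot\phi(S)=g\ \text{ for designated pairs},\qquad\theta\cdot\phi(S)\le g-\Delta\ \text{ for all other offer-sets}.$$
*Then there is a single-period feasible target for which every policy has $\mathsf{SF}\ge c\Delta\sqrt{mnT}$ whenever $T\ge C_0mn$. The constants $c,C_0>0$ are absolute.*

With $R$ classes, an ad is a point in $\mathbb R^R$. Among $n$ such points in a bounded set, a typical one has a neighbor within distance of order $n^{-1/R}$. Exchanging partners with that neighbor has a second-order cost, which suggests $\Delta\approx n^{-2/R}$. The following theorem shows that this exponent is exact. Write $\beta_R=\max\{0,1/2-2/R\}$.

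**Theorem 4.** *(a) Let $n\ge2$, and let each type follow an $R$-class mixture with attractions in $[1/\bar v,\bar v]$. For every single-period feasible $\alpha$, some policy has $Y(T)\le T\alpha$ surely and*
$$\mathsf{SF}\le C\left(n^{\beta_R}(\log n)^{3/2}\sqrt{mT}+mn\log(2T)\right),$$
*where $C$ depends only on $K$, $R$, and $\bar v$.*

*(b) Let $K=2$, let $n$ be even, and let $T\ge C_0mn$, with $C_0$ absolute. For every $R$, there are an $R$-class mixture with attractions in $[1/4,4]$ and a single-period feasible target for which every policy has $\mathsf{SF}\ge c_R\,n^{\beta_R}\sqrt{mT}$. Here $c_R>0$ depends only on $R$.*

*(c) If the number of classes in (b) may depend on $n$, the lower bound becomes $c\sqrt{mnT}$, with $c>0$ absolute.*

By (1), part (a) applied to $\alpha^*$ gives a budget-feasible policy with gap at most $L\cdot\mathsf{SF}/T$. Part (c) shows that Proposition 1 cannot be improved by any policy over the class of random utility models.

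## 7. Conclusion

DWO has the optimal worst-case order over all single-click choice models, but under MNL with two slots it can lose a factor of order $\sqrt n$ more than necessary. Replacing only the second stage of the target-debt framework puts the number of slots in place of the number of ads in the leading term, and this is best possible. For bounded logit mixtures and fixed $K$, the improvement survives up to logarithms through four latent classes and then erodes as $n^{1/2-2/R}$.

The lower bounds in Theorems 3 and 4 are relative to the first-stage bound. They do not rule out smaller regret against the optimal dynamic policy. We have not optimized constants, and we leave open the logarithmic factors and the dependence on $K$ in Theorem 4(a).

## Appendix: Proof of Statements

Auxiliary notation is local to each proof. We write $T^j(t)$ for the number of type-$j$ customers among the first $t$.

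### Proof of Proposition 1

DWO shows an ad only when its debt is positive, so $Y(T)\le T\alpha$ by integrality. A budget can therefore be exhausted only after all of that ad's final targets are met, and its debts stay nonpositive from then on. Thus the budget rule never changes a decision.

Single-period feasibility and the definition of DWO give $d(t)^+\cdot\mathbb E[\alpha-y\mid d(t)]\le0$, where $y$ is the next click vector. Also $\|\alpha-y\|_2^2\le2$. Since $((a+b)^+)^2\le(a^++b)^2$, we obtain $\mathbb E\|d(T)^+\|_2^2\le2T$. Finally, $d(T)\ge0$, and the Cauchy–Schwarz inequality gives the claim. $\square$

### Proof of Theorem 1

The budgets cap efficiency at $2/3$, and $F\le0$, with equality only if each ad's targets are equal across types. Hence the only target that can have value $2/3$ is
$$\alpha_1^j=\frac p3,\qquad\alpha_i^j=\frac{p}{3(n-1)}\quad(i\ge2),\qquad p=\frac1m.$$
It is achieved by showing ad 1 with a uniformly random other ad, so it is the unique optimum. The vector $T\alpha$ is integral and $L\le3$. Theorem 2, proved below, and (1) give $\mathcal V^*_{\mathsf{CT}}-\mathcal V^*\le72\sqrt{2m/T}\le102\sqrt{m/T}$.

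For DWO, the budget rule is again irrelevant. Fix a type, and let $S_t$ be the set DWO would show to that type in period $t$. Every ad in $S_t$ has positive debt, so all debts stay above $-1$. If $S_t=\{i,k\}$, then $(d_i+d_k)/3>d_i/2$, so $d_i(t-1)<2d_k(t-1)$.

- *Step 1. Ad 1 is usually shown in a pair.*

Let $Z(t)=\sum_i(d_i(t)+1)$, a sum of nonnegative terms, and let $M=\mathbb EZ(T)$. The conditional drift of $Z$ is $0$, $p/6$, or $2p/3$ when $|S_t|$ is 2, 1, or 0. Thus $n\le\mathbb EZ(t)\le M$ for all $t\le T$. The expected number $U$ of periods with $|S_t|\le1$ satisfies $pU\le6M$.

Let $Q$ be the expected number of periods in which $S_t$ is a pair containing ad 1. Then
$$pT/3-M\le\mathbb EY_1(T)\le pQ/3+pU/2,$$
so $pQ\ge pT-12M$.

- *Step 2. Its partner usually has a small debt.*

Put $h=2+4M/(n-1)$. For $i\ge2$, track $(d_i-h+1)^+$, subtracting a period's click before adding $\alpha_i$. This quantity starts at zero. It falls by 1 when ad $i$ is clicked with $d_i(t-1)>h$, and it rises in period $t$ by at most $\alpha_i\mathbf 1\{d_i(t-1)>h-2\}$. Since it stays nonnegative,
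$$\frac p3\sum_t\sum_{i\ge2}\mathbb P\big(|S_t|=2,\ i\in S_t,\ d_i(t-1)>h\big)\le\frac{p}{3(n-1)}\sum_t\sum_{i\ge2}\mathbb P\big(d_i(t-1)>h-2\big).$$
By Markov's inequality, the inner sum on the right is at most $M/(h-2)=(n-1)/4$. The double sum on the left is therefore at most $T/4$.

Call period $t$ *good* if $S_t=\{1,i\}$ for some $i\ge2$ with $d_i(t-1)\le h$. The expected number $G$ of good periods satisfies $pG\ge3pT/4-12M$. In a good period, $0<d_1(t-1)<2h$.

- *Step 3. Confining the debt of ad 1 wastes clicks.*

Let $H=2h+2$ and $\psi(x)=\int_{-1}^x\min\{u+1,H\}\,du$ for $x\ge-1$. This function is convex and nondecreasing, and $\psi''=1$ on $(-1,2h+1)$. There are three cases for the drift of $\psi(d_1)$.

In a good period, the increment of $d_1$ has mean zero and variance $(p/3)(1-p/3)\ge2p/9$, and $d_1$ stays in $(-1,2h+1)$. The drift is then at least $p/9$. If $S_t=\{1\}$, the mean increment is $-p/6$, and the drift is at least $-Hp/6$ by convexity. Otherwise the mean increment is nonnegative, and so is the drift.

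Since $\psi\ge0$ and $\mathbb E\psi(d_1(T))\le HM$, we get $pG/9-HpU/6\le HM$. Using $M\ge n\ge2$, we have $H=6+8M/(n-1)\le22M/n$, and hence
$$\frac{pT}{12}\le\frac{4M}3+2HM\le\frac{46M^2}n.$$
Thus $M\ge\sqrt{npT}/24$. Because $F\le0$,
$$T\cdot\mathsf{Gap}(\mathsf{DWO})\ge m(M-n)\ge\sqrt{mnT}/24-mn.\qquad\square$$

### Proof of Theorem 2

Only owed ads are shown, so $Y(T)\le\lceil T\alpha\rceil$.

Fix a type and extend its customers to an infinite sequence. Let $\hat Y_i(s)$ and $C(s)$ count the clicks on ad $i$ and the customers served by virtual time $s$. By construction, $\hat Y_i$ has intensity
$$\int_0^1D(S(s,u))\,\phi_i(S(s,u))\,du=X_gv_i\,\mathbf 1\{i\text{ leads its pool }g\}.$$
Also $\hat Y_i(s)\le\lceil\rho_is\rceil$. Write $e_i(s)=\rho_is-\hat Y_i(s)$. For $s\le\alpha_0T$, ad $i$ is owed exactly when $e_i>0$. We first bound the debt of one pool, uniformly in the attractions.

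**Lemma 2.** *For any pool $g$ and $s\le\alpha_0T$, we have $\mathbb E\sum_{i\in g}e_i(s)\le6\sqrt N$, where $N=\sum_{i\in g}\lceil\rho_is\rceil$.*

*Proof of Lemma 2.* The claim is trivial if $N\le4$, so assume $N>4$. Number the pool's ads in priority order, and let $\mu_i=1/(X_gv_i)$. Then $\mu_1\le\mu_2\le\cdots$ and $\sum_{i\in g}\rho_i\mu_i=1$. Define
$$W_l=\sum_{i\le l}\mu_ie_i,\qquad\Lambda_l=\sum_{i\le l}\rho_i\mu_i\le1.$$
The process $W_l$ starts at zero, rises at rate $\Lambda_l$, and has only downward jumps. While $W_l>0$, the leader is some $i\le l$, so $W_l$ jumps by $-\mu_i$ at rate $1/\mu_i$. These processes are bounded on $[0,s]$, so Dynkin's formula applies to the $C^1$ functions below.

- *Step 1. A bound at any load.*

When $W_l=w>0$ and ad $i$ leads, the drift of $(W_l^+)^2$ is at most $2\Lambda_lw-2w+\mu_i\le\mu_i$. When $w\le0$, the drift is zero. The expected time for which ad $i$ leads is $\mu_i\mathbb E\hat Y_i(s)$. Therefore
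$$\mathbb E(W_l(s)^+)^2\le\sum_{i\le l}\mu_i^2\,\mathbb E\hat Y_i(s)\le\mu_l^2N. \tag{3}$$

- *Step 2. A bound below full load.*

Suppose $\Lambda=\Lambda_l<1$. Set
$$\eta=\frac{1-\Lambda}{2\Lambda\mu_l},\qquad q=\frac1{1+\eta\mu_l}=\frac{2\Lambda}{1+\Lambda},\qquad f(w)=e^{\eta w^+}-1-\eta w^+.$$
We use $f(w)\le e^{\eta w}-1-\eta w$ for all real $w$, and $1-e^{-z}\ge z/(1+z)$ for $z\ge0$. At $w>0$, the drift of $f(W_l)$ is at most
$$\Lambda\eta(e^{\eta w}-1)+\eta-e^{\eta w}\frac{1-e^{-\eta\mu_i}}{\mu_i}\le\eta\big[1-\Lambda-(q-\Lambda)e^{\eta w}\big]\le\eta\big[1-q-(q-\Lambda)f(w)\big].$$
The final bound also holds at $w\le0$, where the drift is zero. Grönwall's inequality gives $\mathbb Ef(W_l(s))\le(1-q)/(q-\Lambda)=1/\Lambda$. Since $f(w)\ge(\eta w^+)^2/2$,
$$\mathbb EW_l(s)^+\le\sqrt8\,\mu_l\frac{\sqrt{\Lambda_l}}{1-\Lambda_l}. \tag{4}$$

- *Step 3. Summation by parts.*

Let $\varepsilon=2/\sqrt N<1$ and $P=\sum_{i\in g}\rho_i$. Let $k$ be the largest index with $\sum_{i\ge k}\rho_i\ge\varepsilon P$. Then $\sum_{i>k}e_i(s)\le\varepsilon Ps\le2\sqrt N$.

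For $l<k$, we have $\Lambda_l\le(1-\varepsilon)P\mu_l$ and $1-\Lambda_l\ge\varepsilon P\mu_k$. So $z=\Lambda_l/(1-\Lambda_l)$ is at most $(\varepsilon^{-1}-1)\mu_l/\mu_k$, and
$$\frac{\sqrt{\Lambda_l}}{1-\Lambda_l}=\sqrt{z(1+z)}\le\frac1\varepsilon\sqrt{\frac{\mu_l}{\mu_k}}.$$
Now write
$$\sum_{i\le k}e_i=\frac{W_k}{\mu_k}+\sum_{l<k}W_l\Big(\frac1{\mu_l}-\frac1{\mu_{l+1}}\Big).$$
By (3), the first term has mean at most $\sqrt N$. By (4), the sum has mean at most
$$\frac{\sqrt8}{\varepsilon\sqrt{\mu_k}}\sum_{l<k}\frac{\mu_{l+1}-\mu_l}{\sqrt{\mu_{l+1}}}\le\frac{2\sqrt8}{\varepsilon\sqrt{\mu_k}}\sum_{l<k}\big(\sqrt{\mu_{l+1}}-\sqrt{\mu_l}\big)\le\sqrt{8N}.$$
The total is at most $(3+\sqrt8)\sqrt N\le6\sqrt N$. $\square$

We now return to real time. Take $s=\alpha_0t$, so that $\rho_is=t\alpha_i$. Let $\delta^j$ be this type's part of $\delta_t$, and let $Z=pt+\delta^j$. There are at most $2K$ pools, and their values of $N$ sum to at most $Z$. The negative parts of the $e_i(s)$ sum to at most $\delta^j$. Lemma 2 and Cauchy–Schwarz give
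$$\mathbb E\|e(s)\|_1\le6\sqrt{2KZ}+2\delta^j.$$

The intensity of $C$ equals $v_0$ plus the intensity of $\sum_i\kappa_i\hat Y_i$. Hence
$$M(s)=C(s)-v_0s-\sum_i\kappa_i\hat Y_i(s)$$
is a martingale. Its jumps lie in $[0,1]$ and occur only when $C$ jumps. Since $pt=v_0s+\sum_i\kappa_it\alpha_i$, we get
$$\mathbb EM(s)^2\le\mathbb EC(s)\le Z,\qquad C(s)-pt=M(s)-\sum_i\kappa_ie_i(s).$$

The vectors $Y^j(t)$ and $\hat Y(s)$ count the clicks of the first $T^j(t)$ and the first $C(s)$ customers in the same sequence. Their $\ell_1$ distance is therefore at most
$$|T^j(t)-C(s)|\le|T^j(t)-pt|+|M(s)|+\|e(s)\|_1.$$
It follows that
$$\mathbb E\|d^j(t)\|_1\le2\,\mathbb E\|e(s)\|_1+2\sqrt Z\le19\sqrt{KZ}+4\delta^j.$$
Summing over types gives $\mathbb E\|d(t)\|_1\le19\sqrt{mK(t+\delta_t)}+4\delta_t$. This proves the theorem if $\delta_t\le t/2$. Otherwise, $\|d(t)\|_1\le2t<4\delta_t$. $\square$

### Proof of Corollary 1

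Rounding down preserves single-period feasibility and makes $\delta_T=0$. By Theorem 2, $Y(T)\le T\alpha^*$, so the budgets hold, and
$$\mathbb E\|T\alpha^*-Y(T)\|_1\le24\sqrt{mKT}+\|T\alpha^*-\lfloor T\alpha^*\rfloor\|_1.$$
Part (a) follows from (1).

For (b), at most $K+1$ of the constraints (2) are tight for each type, because $\sum_ix_i\le K$. Among the ads with tight budgets, let $J_1$ have exactly one positive coordinate and let $J_2$ have at least two. The coordinates of $T\alpha^*$ belonging to the first group are integers.

Let $P$ be the number of all other positive coordinates, so $P\ge2J_2$. At a vertex, the number of positive coordinates is at most the number of tight constraints other than nonnegativity. Thus $J_1+P\le J_1+J_2+m(K+1)$, which gives $P\le2m(K+1)\le4mK$. The rounding loss is at most $\min\{4mK,T\}\le2\sqrt{mKT}$. $\square$

### Proof of Theorem 3

(a) Let $p^j=p=1/m$. Let $\alpha_i^j=p/(2K)$ for $i\le K$, and let all other targets be zero. Showing $\{1,\dots,K\}$ achieves this target in expectation. Fix a type and put
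$$s=pT/2,\qquad h=s/K,\qquad\ell=\sqrt{Ks}=K\sqrt h.$$

We generate this type's choices from independent Poisson processes: $P_0$ of rate 1, and $P_i$ of rate $1/K$ for each ad. For each customer, the processes run until $P_0$ or a displayed ad has an event, and that event is the customer's choice. By memorylessness, this produces MNL choices under any policy.

Let $\sigma$ be the final clock time and $\Sigma$ the type's realized shortfall. Then
$$Y_i(T)\le P_i(\sigma),\qquad P_0(\sigma)\le T^j(T)-s+\Sigma.$$
Consider the event
$$A=\{T^j(T)\le2s+3\ell\}\cap\{P_0(s+8\ell)>s+4\ell\}.$$
If $\ell\ge1$, Chebyshev's inequality and independence give $\mathbb P(A)\ge\frac79\cdot\frac7{16}>\frac13$. On $A$, either $\Sigma\ge\ell$ or $\sigma<s+8\ell$. In both cases,
$$\Sigma\ge\frac\ell K\,\#\{i\le K:P_i(s+8\ell)\le h-\sqrt h\}.$$
Each $P_i(s+8\ell)$ is Poisson with mean $h+8\sqrt h$ and is independent of $A$. By the central limit theorem, each event in the count has probability at least an absolute $c'>0$ once $h=T/(2mK)$ exceeds an absolute constant. So $\mathbb E\Sigma\ge c'\ell/3$. Summing over types proves (a), since $m\ell=\sqrt{mKT/2}$.

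(b) The upper bound is Corollary 1(a). Part (a) and Section 3.2 give a lower bound of $c\sqrt{mK/T}$.

For the other term, take unit attractions, $p^j=1/m$, slack budgets, and $\alpha_i^j=1/(2T)$. This target is feasible for $T\ge mn$, using singleton offer-sets. With objective $-\|y-\alpha\|_1$, integrality of the click counts forces a gap of at least $mn/(2T)$. The larger of the two lower bounds is at least their average. $\square$

### Proof of Lemma 1

Let $\alpha$ be the expected click vector from showing a uniformly random designated pair. Then $\sum_{i,j}\theta_i\alpha_i^j=g$. Let $U$ count the customers shown any other set. We have
$$\Delta\,\mathbb EU\le\mathbb E\sum_{i,j}\theta_id_i^j(T)\le2\,\mathsf{SF}-\tfrac12\mathbb E\|d(T)^-\|_1.$$
So $\mathbb EU\le2\,\mathsf{SF}/\Delta$ and $\mathbb E\|d(T)\|_1\le5\,\mathsf{SF}$. If $Y'$ counts only the clicks made on designated displays, then
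$$\mathbb E\|Y'-T\alpha\|_1\le7\,\mathsf{SF}/\Delta. \tag{5}$$

Fix a type and a designated pair. Its two final targets are $qN$ and $(1-q)N$, for some $q\in[1/3,2/3]$ and $N\ge T/(mn)$. Attribute the successive clicks on this display using a pre-drawn sequence of i.i.d. Bernoulli($q$) variables with partial sums $A(k)$. If the display receives $k$ clicks in total, its contribution to $\|Y'-T\alpha\|_1$ is
$$e=|A(k)-qN|+|k-A(k)-(1-q)N|.$$
This is at least $|k-N|$ and at least $|A(k)-qk|$. The walk $A(k)-qk$ has steps of size at most 1. So, whatever the value of $k$,
$$\big|A(\lfloor N\rfloor)-q\lfloor N\rfloor\big|\le2e+1.$$
For $N\ge C_0$, the left side has mean at least an absolute constant times $\sqrt N$, by the Berry–Esseen theorem. Enlarging $C_0$ if necessary gives $\mathbb Ee\ge c'\sqrt{T/(mn)}$. Summing over the $mn/2$ combinations of a type and a pair, and applying (5), proves the lemma. $\square$

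### Proof of Theorem 4

**Part (a).** Fix a type. Let $\mathcal A=\operatorname{conv}\{\phi(S):|S|\le K\}$ and $g(\theta)=\max_S\theta\cdot\phi(S)$. Removing an ad never lowers another ad's click probability, so $g(\theta)=g(\theta^+)$ for all $\theta\in\mathbb R^n$. By separation, $0\le a\le a'\in\mathcal A$ implies $a\in\mathcal A$.

For $q\ge0$, the minimax theorem gives
$$J(\tau,q):=\min_{a\in\mathcal A}\|(q-\tau a)^+\|_1=\max_{\theta\in[0,1]^n}\{\theta\cdot q-\tau g(\theta)\}. \tag{6}$$

- *Step 1. The relevant prices have small entropy.*

Fix $\theta\in[0,1]^n$. For $|S|\le K-1$ and $z\in[1/\bar v,\bar v]^R$, let $D_l(z)=1+z_l+\sum_{k\in S}v_{kl}$ and
$$\Psi_S(z)=\frac{g(\theta)-\sum_lw_l\sum_{k\in S}\theta_kv_{kl}/D_l(z)}{\sum_lw_lz_l/D_l(z)}.$$
Write $v_i=(v_{il})_l$. For $i\notin S$, the inequality $\theta\cdot\phi(S\cup\{i\})\le g(\theta)$ says exactly that $\theta_i\le\Psi_S(v_i)$.

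Raise the coordinates of $\theta$ one at a time, as far as possible without exceeding 1 or increasing $g(\theta)$. This cannot lower the objective in (6). The maximum may therefore be restricted to the set $\Theta$ of vectors satisfying
$$\theta_i=\min\Big\{1,\min_{S\not\ni i}\Psi_S(v_i)\Big\}\quad\text{for all }i.$$

There is a family $\mathcal F$ of $O_K(\log n)$ sets of ads with the following property: whenever $i\notin S$ and $|S|\le K-1$, some $A\in\mathcal F$ contains $i$ and is disjoint from $S$. Indeed, a uniformly random set works for a given $(i,S)$ with probability at least $2^{-K}$, and a union bound applies. Setting $\Phi_A=\min\{1,\min_{S\cap A=\emptyset}\Psi_S\}$, we obtain
$$\theta_i=\min_{A\in\mathcal F,\ A\ni i}\Phi_A(v_i)\qquad(\theta\in\Theta).$$

The functions $\Psi_S$ and their first two derivatives are bounded by constants depending only on $K,R,\bar v$. So, for a suitable such constant $C$, the functions $C\|z\|_2^2-\Phi_A(z)$ are convex, uniformly bounded, and uniformly Lipschitz. Bronshtein (1976) shows that such a class on a cube in $\mathbb R^R$ has sup-norm $\epsilon$-covers of log-cardinality $O(\epsilon^{-R/2})$. Covering each $\Phi_A$ separately bounds the covering number of $\Theta$:
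$$\log\mathcal N(\Theta,\|\cdot\|_\infty,\epsilon)\le C\epsilon^{-R/2}\log n\qquad(0<\epsilon\le1).$$

- *Step 2. Uniform control of the noise.*

Let $X$ be the click vector of $k$ independent customers with click probabilities $a\in\mathcal A$. By Hoeffding's lemma, $\theta\cdot(ka-X)$ is a centered process with sub-Gaussian increments for the metric $\sqrt k\|\theta-\theta'\|_\infty$. Also $\mathbb E\|ka-X\|_1\le\sqrt{nk}$.

Dudley's inequality (Wainwright 2019, Theorem 5.22) bounds the expected supremum of such a process, up to a constant, by its expected oscillation at scale $\epsilon$ plus the integral of $\sqrt{\log\mathcal N}$ above that scale. Taking $\epsilon=n^{-2/R}$,
$$\mathbb E\sup_{\theta\in\Theta}\theta\cdot(ka-X)\le C\sqrt k\Big(\epsilon\sqrt n+\sqrt{\log n}\int_{\epsilon/4}^1u^{-R/4}du\Big)\le Cn^{\beta_R}(\log n)^{3/2}\sqrt k. \tag{7}$$

- *Step 3. The policy.*

Plan for $\tau_0=\lceil pT\rceil$ customers of this type, with remaining target $q=\lfloor T\alpha^j\rfloor$. Initially $J(\tau_0,q)=0$.

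When $\tau\ge2$ planned customers remain, choose a minimizer $a$ in (6) with $\tau a\le q$. Serve the next $k=\lfloor\tau/2\rfloor$ customers with random offer-sets whose click probabilities equal $a$, setting a coordinate to zero once its target is met. Both choices are possible because $\mathcal A$ is down-closed. Then repeat, and stop when $\tau=1$.

The new remaining target is distributed as $q'=(q-X)^+=q-X+(X-q)^+$. Since $\theta\cdot a\le g(\theta)$, (6) gives
$$J(\tau-k,q')\le J(\tau,q)+\sup_{\theta\in\Theta}\theta\cdot(ka-X)+\|(X-q)^+\|_1.$$
For $a_i>0$, the inequality $q_i\ge2ka_i$ gives $\mathbb E(X_i-q_i)^+\le\operatorname{Var}(X_i)/(4ka_i)\le1/4$. There are $\lceil\log_2\tau_0\rceil$ stages, and their values of $\sqrt k$ sum to $O(\sqrt{\tau_0})$. At the end, $\|q\|_1\le J(1,q)+1$.

Planned customers who never arrive cost at most $\mathbb E(\tau_0-T^j(T))^+\le1+\sqrt{pT}$ clicks, and the initial rounding costs at most $n$. Applying (7) and summing over stages and types proves (a).

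**Part (b).** For $R\le4$, use Theorem 3(a) with $K=2$ and identical classes. For $R\ge5$, we verify the hypotheses of Lemma 1 with $g=2/3$ and $\Delta=c_Rn^{-2/R}$.

Take equally likely classes. Two ads with attraction vectors $a,b\in\mathbb R^R$, shown together, have click probabilities
$$f_1(a,b)=\frac1R\sum_l\frac{a_l}{1+a_l+b_l},\qquad f_2(a,b)=\frac1R\sum_l\frac{b_l}{1+a_l+b_l}.$$
Let $u=(\frac12,-\frac12,0,\dots,0)$, $a^\circ=\mathbf 1+u$, and $b^\circ=\mathbf 1-u$. At the base point $(a^\circ,b^\circ)$, we have $f_1=f_2=1/3$. For a constant $M$ to be chosen, define
$$P(a)=1-\frac1{3R}\sum_l(a_l-a_l^\circ)-M\|a-a^\circ\|_2^2,\qquad\chi(a,b)=\frac{2/3-P(a)f_1(a,b)}{f_2(a,b)}.$$
We will use $P(a)$ as the price $\theta$ of an ad with vector $a$. Then $\chi(a,b)$ is the price of its partner at which the pair has value exactly $2/3$.

- *Step 1. Each $b$ has its own best partner.*

At the base point,
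$$\partial_{a_l}(f_1+f_2)=\partial_{b_l}(f_1+f_2)=\frac1{9R},\qquad\partial_{a_l}\partial_{b_k}(f_1+f_2)=-\frac{2\cdot\mathbf 1\{l=k\}}{27R},$$
$$\partial_{b_k}f_1=-\frac{a_k^\circ}{9R},\qquad\partial_{a_l}f_2=-\frac{b_l^\circ}{9R}.$$
Differentiating the identity $Pf_1+\chi f_2=2/3$ gives, at that point, $\chi=1$, $\nabla_a\chi=0$, $\partial_{b_k}\chi=-1/(3R)$, and
$$9R\,\partial_{a_l}\partial_{b_k}\chi=2\cdot\mathbf 1\{l=k\}-\frac{a_k^\circ+b_l^\circ}R.$$

This matrix is nonsingular. Suppose it annihilates $z$, and put $\zeta=\mathbf 1\cdot z/R$ and $\xi=u\cdot z/R$. Then $2z=(2\zeta+\xi)\mathbf 1-\zeta u$. Taking the inner product with $\mathbf 1$ gives $\xi=0$. Taking it with $u$ then gives $\zeta=0$, so $z=0$.

The Hessian $\nabla_a^2\chi$ at the base point is $2MI$ plus a matrix independent of $M$. Choose $M$ so that $\nabla_a^2\chi\succeq I$ nearby. By the implicit function theorem, $\nabla_a\chi(a(b),b)=0$ defines a smooth map $a(b)$ near $b^\circ$, with $a(b^\circ)=a^\circ$. Its derivative at $b^\circ$ is invertible, so it is bi-Lipschitz on a small ball $\mathcal B$ around $b^\circ$.

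Let $Q(b)=\chi(a(b),b)$. Shrink $\mathcal B$ so that $f_1,f_2\in[1/4,1/2]$ at $(a(b'),b)$ for all $b,b'\in\mathcal B$. By strong convexity, at such a point,
$$P(a(b'))f_1+Q(b)f_2=\frac23-f_2\,\big[\chi(a(b'),b)-Q(b)\big]\le\frac23-\frac18\|a(b')-a(b)\|_2^2, \tag{8}$$
and the value is exactly $2/3$ when $b'=b$.

- *Step 2. The catalog.*

At unit prices, two copies of $a^\circ$ have value strictly below $2/3$, by strict concavity of $x/(1+x)$. The same holds for two copies of $b^\circ$, and either ad alone has value at most $1/2$. By continuity, we can shrink $\mathcal B$ so that all prices lie in $[1/2,2]$, all attractions lie in $[1/4,4]$, and every singleton and every pair of ads of the same kind has value at most $2/3-c_R$. The ball $\mathcal B$ depends only on $R$.

Choose $n/2$ points $b^{(k)}\in\mathcal B$ on a grid, with pairwise distances at least $c_Rn^{-1/R}$. The $k$th designated pair has attraction vectors $a(b^{(k)})$ and $b^{(k)}$, with prices $P(a(b^{(k)}))$ and $Q(b^{(k)})$. Designated pairs have value $2/3$. By (8) and the bi-Lipschitz property, every other offer-set has value at most $2/3-c_Rn^{-2/R}$, after decreasing $c_R$. Lemma 1 gives (b).

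**Part (c).** Index equally likely classes by $\xi\in\{-1,1\}^{n/2}$. Give the two ads of the $k$th pair attractions $1+\xi_k/2$ and $1-\xi_k/2$, and take $\theta=\mathbf 1$. A designated pair has value $2/3$, split equally between its ads. Any other pair has value
$$\tfrac14\cdot\tfrac12+\tfrac12\cdot\tfrac23+\tfrac14\cdot\tfrac34=\tfrac23-\tfrac1{48},$$
and a singleton has value at most $1/2$. Lemma 1 applies with $\Delta=1/48$. $\square$
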